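# Individual tolerances in degenerate linear programs: the approximation threshold is $n/\log n$ under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We are given an optimal solution of a linear program with $n$ variables and a selection of its objective coefficients. We seek a large box of these coefficients, containing their nominal values but not necessarily centred at them, on which the solution stays optimal. The box is measured by its volume per side, its shortest side, its mean side, or the uniform decrease it permits. For each measure, the factor $O(n/\log n)$ is attainable in polynomial time. We prove that under the Exponential Time Hypothesis (ETH) no factor $o(n/\log n)$ is. The factor $n^{1-\varepsilon}$ is unattainable unless P = NP. Unless FPT = W[1], it is also unattainable in time $f(\sigma)$ times a polynomial, where $\sigma$ is the degree of degeneracy, although the problem itself is solvable in time $n^{\sigma+O(1)}$. Finally, unless P = NP, the tolerances of maximal boxes extending Wendell's symmetric box cannot be approximated even within exponential factors. The lower bounds concern individual tolerances and do not apply to the symmetric tolerance itself.

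**Keywords:** *Linear programming, tolerance analysis, degeneracy, hardness of approximation, parameterized complexity.*

**Notation**

| | |
|---|---|
| $e$, $e_j$ | the all-ones vector and the $j$-th unit vector |
| $[r]$ | the set $\{1,\dots,r\}$ |
| $(a)_+$ | $\max(a,0)$ |
| $\operatorname{supp}x$ | the set of indices of nonzero entries of $x$ |
| $\log$ | the binary logarithm |

## 1 Introduction

Tolerance analysis tells a decision maker how far several coefficients of a model may move at once without changing the optimal decision. Wendell [27] answered with a single symmetric tolerance. That number is often small, so Wondolowski [28] gave each coefficient its own lower and upper tolerance. Wang & Huang [26] maximized the volume of the tolerance region; see [4] for boxes in explicitly given polytopes. Hladík [18] gave an algorithm that enlarges Wondolowski's box proportionally until it is maximal.

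These methods need an explicit inequality description of the region in which the solution stays optimal. At a nondegenerate vertex the simplex tableau provides one. At a degenerate vertex, Hladík [18] obtains it by enumerating the extremal directions of a cone, and proves that the exact symmetric tolerance is NP-hard to compute. A user would be content with a safe box that is not much smaller than the best one. We ask whether such a box can be found without the enumeration.

One safe box is always available. By the 100% rule [6, 13], we may take the one-at-a-time ranges and divide them by the number of coefficients. We show that, under ETH, this is optimal up to a logarithmic factor. The following results hold for each of the four measures defined in Section 2.

- The factor $O(n/\log n)$ is attainable in polynomial time (Theorem 1). Under ETH, no factor $o(n/\log n)$ is (Theorem 4).
- The factor $n^{1-\varepsilon}$ is NP-hard to attain (Theorem 2).
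- Unless FPT = W[1], the factor $n^{1-\varepsilon}$ is not attainable in time $f(\sigma)$ times a polynomial, where $\sigma$ is the degree of degeneracy (Theorem 3). So the growth of the exponent with $\sigma$, which enumeration incurs, is unavoidable even for very crude answers.

We also prove that the individual tolerances of [18] are NP-hard to approximate within $2^{n^c}$, for every constant $c$ (Theorem 5). All hard instances have a unique optimal solution.

The closest earlier results that we know concern the symmetric case, which amounts to maximizing a norm over a polytope. Constant-factor hardness of norm maximization is studied in [7], and its parameterized complexity in [21]. Symmetric problems of this kind admit approximation factors of order about $\sqrt n$, even with oracle access [8, 12, 20]. Individual tolerances are therefore about quadratically harder to approximate under the assumptions above. We do not determine the threshold for the symmetric tolerance.

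Theorems 3 and 4 are the main results. They come from one reduction, which does not use the PCP theorem. It builds a polytope in which every point of small support reveals a clique, and attaches coordinates that detect small support. The first step is related to list satisfiability [3, 15], and it uses the classical recovery of sparse nonnegative vectors from their moments [10]. The second step uses dense graphs without large bicliques, in the spirit of Lin [24].

Section 2 defines the problem and gives the algorithms. Section 3 contains the lower bounds, and Section 4 carries them over to other invariancies.

## 2 Tolerance boxes of an optimal solution

Consider a linear program with rational data,

$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1}$$

with $n$ variables and a given optimal solution $x^*$. Let $J\subseteq[n]$ index the coefficients of interest, and put $k:=|J|$. Vectors in $\mathbb R^J$ are extended by zeros. The *critical region*

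$$\mathcal C:=\{g\in\mathbb R^J\mid x^*\text{ is optimal for the objective }c+g\}$$

is convex and contains $0$. A pair $\delta=(\delta^-,\delta^+)$ of nonnegative vectors in $\mathbb R^J$ is *admissible* if the box $[-\delta^-,\delta^+]$ lies in $\mathcal C$. Denote the set of admissible pairs by $\mathcal T$. Wendell's tolerance $\delta^*$ is the largest number for which $(\delta^*e,\delta^*e)$ is admissible. We use unit perturbation rates; positive rates only rescale the coordinates.

We measure a box by

$$\varphi_1(\delta):=\min_{j\in J}\delta^-_j,\qquad \varphi_2(\delta):=\min_{j\in J}(\delta_j^-+\delta_j^+),$$

$$\varphi_3(\delta):=\Big(\prod_{j\in J}(\delta_j^-+\delta_j^+)\Big)^{1/k},\qquad \varphi_4(\delta):=\frac1k\sum_{j\in J}(\delta_j^-+\delta_j^+).$$

These are the uniform decrease, the shortest side, the volume per side and the mean side. They satisfy $\varphi_1\le\varphi_2\le\varphi_3\le\varphi_4$. Put $\varphi_i^*:=\sup_{\delta\in\mathcal T}\varphi_i(\delta)$.

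To *approximate* $\varphi_i^*$ within $\rho$ means to return a number in $[\varphi_i^*/\rho,\varphi_i^*]$. Our lower bounds also cover algorithms that return an admissible $\delta$ with $\varphi_i(\delta)\ge\varphi_i^*/\rho$. In the proofs, use $\varphi_4(\delta)$ as the returned number.

### 2.1 Enumeration approach

Let $x^*$ be a vertex. Its *degree of degeneracy* is

$$\sigma:=\operatorname{rank}A-|\operatorname{supp}x^*|.$$

The feasible directions at $x^*$ form the cone of all $z$ with $Az=0$ and $z_j\ge0$ for $j\notin\operatorname{supp}x^*$. A pair $\delta$ is admissible iff

$$\sum_{j\in J}\big(\delta_j^-(z_j)_++\delta_j^+(-z_j)_+\big)\le c^Tz$$

for every extremal direction $z$ of this cone.

Eliminating the coordinates in $\operatorname{supp}x^*$ leaves $\sigma$ independent equations in nonnegative variables. An extremal direction therefore has at most $\sigma+1$ nonzero entries among these variables. Hence an explicit description of $\mathcal T$ can be written down in $n^{\sigma+O(1)}$ arithmetic operations, and all the methods cited above then apply.

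### 2.2 Block approach

The next method is the 100% rule applied to blocks of coefficients. Exhaustive search within blocks of logarithmic size is a standard device; compare [16].

**Theorem 1.** *For any optimal solution $x^*$, one can construct in polynomial time a linear system whose solution set projects onto a polyhedron $\mathcal O$ with*

$$\mathcal T\subseteq\mathcal O\subseteq B\,\mathcal T,\qquad B:=\lceil k/\lceil\log n\rceil\rceil.$$

*Consequently, for $i=1,\dots,4$, if $\varphi_i^*$ is finite then an admissible box attaining it within $O(n/\log n)$ can be found in polynomial time.*

*Proof.* Split $J$ into $B$ blocks $J_1,\dots,J_B$, each of size at most $\lceil\log n\rceil$. Let $\mathcal O$ consist of the pairs whose restriction to every block is admissible. Clearly $\mathcal T\subseteq\mathcal O$.

Let $\delta\in\mathcal O$ and $g\in[-\delta^-,\delta^+]$. The restrictions of $g$ to the blocks lie in $\mathcal C$, and their average is $g/B$. Thus $\delta/B\in\mathcal T$.

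By duality, $g\in\mathcal C$ iff some $y$ satisfies $A^Ty\le c+g$, with equality on $\operatorname{supp}x^*$. The box of one block has at most $2n$ corners, and each corner depends linearly on $\delta$. One vector $y$ for each corner of each block gives the required system.

The measures $\varphi_1,\varphi_2,\varphi_4$ are maximized over $\mathcal O$ by linear programming. For $\varphi_3$, first maximize each side separately. If one of these maxima is zero, then $\varphi_3^*=0$. Otherwise they are all finite and have polynomial encoding length, and the ellipsoid method [14] maximizes the concave function $\varphi_3$ within a factor 2. Dividing the resulting pair by $B$ finishes the proof. $\square$

## 3 Complexity

### 3.1 Prescribing the critical region

A *description* is a rational triple $(C,h,Z)$ such that $h^Tw>0$ for every nonzero $w\ge0$ with $Cw=0$. It describes the polytopes

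$$P:=\{w\ge0\mid Cw=0,\ h^Tw=1\},\qquad K:=\{Zw\mid w\in P\}\subseteq\mathbb R^k.$$

An affine image of a nonempty polytope in standard form obtains a description by adding one homogenizing variable.

Descriptions can be combined. Concatenate the vectors $h$ and the matrices $Z$, and place the matrices $C$ block-diagonally. The result describes the convex hull of the union [1]. In particular, adding a point to $K$ costs one variable and no equation.

**Lemma 1.** *Let $(C,h,Z)$ be a description with $N$ variables. The program*

$$\min\ h^Tw\quad\text{subject to}\quad x-Zw=e,\quad Cw=0,\quad x,w\ge0 \tag{2}$$

*has $k+N$ variables and the unique optimal solution $(e,0)$, whose degree of degeneracy is $\operatorname{rank}C$. Let $J$ index the variables $x$. Then $\delta$ is admissible iff*

$$\sum_{j=1}^k\big(\delta_j^-(z_j)_++\delta_j^+(-z_j)_+\big)\le1\qquad\text{for all }z\in K. \tag{3}$$

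*Proof.* Every other feasible point has $w\ne0$ and hence a positive objective value. The constraint matrix has rank $k+\operatorname{rank}C$, and the optimal solution has $k$ positive entries.

The feasible directions are the vectors $(Zw,w)$ with $w\ge0$ and $Cw=0$. Therefore

$$\mathcal C=\{g\mid g^Tz\ge-1\text{ for all }z\in K\}.$$

Minimizing $g^Tz$ over the box gives (3). $\square$

The left-hand side of (3) is convex in $z$. It therefore suffices to check (3) on any set whose convex hull is $K$.

**Example 1.** Let $K$ be the convex hull of the points $\pm e_j$. Then $\delta^-=\delta^+=e$ is admissible. Now add the points $\pm e$ to $K$. Every one-at-a-time range is still $[-1,1]$, but (3) forces $e^T\delta^-\le1$ and $e^T\delta^+\le1$. All four optimal values drop by the factor $k$. The reductions below produce a similar drop and make it hard to detect.

### 3.2 NP-hardness

Håstad [17] and Zuckerman [29] proved that, for every $\varepsilon>0$, the independence number $\alpha$ of a graph on $\nu$ vertices is NP-hard to approximate within $\nu^{1-\varepsilon}$. We combine this with a product construction, as in [5].

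**Theorem 2.** *For every $\varepsilon>0$ and $i\in\{1,\dots,4\}$, approximating $\varphi_i^*$ within $n^{1-\varepsilon}$ is NP-hard. This holds even for integer data bounded by a constant.*

*Proof.* Let $G$ be a graph on the vertex set $\mathbb Z_\nu$. We may assume $\alpha\le\nu/2$: otherwise double the number of vertices by adding vertices adjacent to all others. Put

$$Y_0:=\{y\in[0,1]^\nu\mid y_a+y_{a'}\le1\text{ for every edge }aa'\}.$$

Let $Y$ be the convex hull of the $\nu$ polytopes obtained from $Y_0$ by cyclic shifts of the coordinates. It has a description with $O(\nu^3)$ variables.

Index $k:=\nu^4$ coordinates by $j=(j_1,\dots,j_4)\in\mathbb Z_\nu^4$. For $y^1,\dots,y^4\in Y$ define

$$z_j:=1-2\sum_{l=1}^4\big(1-y^l_{j_l}\big).$$

Let $K$ be the convex hull of these vectors and the points $\pm e_j$. The program (2) then has $n=3k+O(\nu^3)$ variables and bounded integer data.

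At a vertex of $Y^4$, each $y^l$ lies in one shifted copy of $Y_0$. Thus at most $\alpha$ of its entries exceed $1/2$. We always have $z_j\le1$, and $z_j>0$ requires $y^l_{j_l}>1/2$ for all $l$. Hence $\sum_j(z_j)_+\le\alpha^4$. By (3), the pair $(\alpha^{-4}e,0)$ is admissible.

Conversely, let each $y^l$ run through the $\nu$ shifts of the incidence vector of a maximum independent set. This gives $\nu^4$ points of $K$, counted with multiplicity. Each coordinate equals $1$ at exactly $\alpha^4$ of them and is at most $-1$ at the others. Summing (3) over these points yields

$$\alpha^4e^T\delta^-+(\nu^4-\alpha^4)\,e^T\delta^+\le\nu^4 .$$

Since $\nu^4-\alpha^4\ge\alpha^4$, every admissible pair satisfies $\varphi_4(\delta)\le\alpha^{-4}$.

We conclude that $\varphi_i^*=\alpha^{-4}$ for all $i$. An approximation within $n^{1-\varepsilon}$ would determine $\alpha$ within $O(\nu^{1-\varepsilon})$, which is NP-hard. $\square$

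### 3.3 A reduction from the clique problem

The programs of Theorem 2 can be highly degenerate, and the bound misses Theorem 1 by the factor $n^\varepsilon$, up to a logarithm. The next reduction addresses both points.

A matrix $F$ with $\nu$ rows, $k$ columns and entries in a set of $q$ colours is an *$(L,t)$-table* if no submatrix with $L$ rows and $t+1$ columns has all its rows constant. Different rows of the submatrix are allowed to have different constant values. Below, $f$ stands for a computable function that may change from place to place.

**Proposition 1.** *Let $G$ be a graph on $[\nu]$ and let $r\ge2$. Suppose we are given an $(L,t)$-table with*

$$2\le q\le\nu,\qquad 2\le L\le\nu^{1/(2r)},\qquad t\ge1,\qquad k\ge\nu .$$

*In time $f(r)k^{O(1)}$, with an absolute exponent, one can construct a program (2) with*

$$n\le3k+f(r)\nu^4,\qquad\sigma\le2r^4L^2(2L+1)^r,$$

*which has the following properties.*

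(a) *If $G$ has a clique on $r$ vertices, then $\varphi_4^*\le q^r/k$.*

(b) *If it has none, then $\varphi_1^*\ge1/t$.*

*Proof.* We may assume that $G$ has an edge.

*Labels.* Choose a prime $p$ with

$$r^2\lceil\nu^{1/r}\rceil\le p\le2r^2\lceil\nu^{1/r}\rceil,$$

and identify $\mathbb F_p$ with the integers $0,\dots,p-1$. Since $p^r\ge\nu$, we can assign distinct polynomials $\pi_a\in\mathbb F_p[X]$ of degree less than $r$ to the vertices $a$. Fix a set $\Xi\subseteq\mathbb F_p$ of $r^2L^2$ elements. This is possible because $L^2\le\nu^{1/r}$.

*Variables.* The vector $w$ consists of the following groups of nonnegative variables.

- For each $i\in[r]$, a group $u_i(a,\kappa)$, indexed by a vertex $a$ and a colour $\kappa$.
- For each $\xi\in\Xi$ and $i<i'$ in $[r]$, a group $u_{\xi ii'}(a,a',v)$. Here $a,a'$ are adjacent vertices, and $v\in\mathbb F_p^r$ satisfies $v_i=\pi_a(\xi)$ and $v_{i'}=\pi_{a'}(\xi)$.

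Since $p^r\le(4r^2)^r\nu$, there are at most $f(r)\nu^4$ variables.

*Equations.* Regard each group as a measure on its index set. Write $\langle u,\psi\rangle$ for the integral of a real function $\psi$, with vertices and field elements read as integers and $0^0=1$. The system $Cw=0$ consists of

$$\langle u_i,1\rangle=\langle u_1,1\rangle, \tag{4}$$

$$\langle u_{\xi ii'},a^s\rangle=\langle u_i,a^s\rangle,\qquad\langle u_{\xi ii'},(a')^s\rangle=\langle u_{i'},a^s\rangle, \tag{5}$$

$$\langle u_{\xi ii'},v_1^{s_1}\cdots v_r^{s_r}\rangle=\langle u_{\xi12},v_1^{s_1}\cdots v_r^{s_r}\rangle, \tag{6}$$

for all groups and all exponents $s,s_1,\dots,s_r\in\{0,\dots,2L\}$. The number of equations is at most

$$2r^4L^2(2L+1)^r\le f(r)\nu .$$

Put $h^Tw:=\langle u_1,1\rangle$. By (4) and (5), all groups have the same total mass. Hence $h^Tw>0$ for every nonzero nonnegative solution.

*Coordinates.* Suppose the integer matrix formed by $C$ and $h^T$ has $m_0$ rows and entries of absolute value at most $H$. Its subdeterminants are bounded by $\Delta:=(m_0H)^{m_0}$. By Cramer's rule, every positive entry of a vertex of $P$ is at least $1/\Delta$. The number $\Delta$ has $f(r)\nu^{O(1)}$ bits. Define $z=Zw$ by

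$$z_j:=h^Tw-(\Delta+1)\sum_{i=1}^r\ \sum_{(a,\kappa):\,F_{aj}\ne\kappa}u_i(a,\kappa),\qquad j\in[k]. \tag{7}$$

Finally, add the points $\pm e_j$ to $K$, and apply Lemma 1. The bounds on $n$, $\sigma$ and the running time follow.

*Proof of (a).* Let $a_1,\dots,a_r$ form a clique, and put

$$v^\xi:=(\pi_{a_1}(\xi),\dots,\pi_{a_r}(\xi)).$$

For any colours $\kappa_1,\dots,\kappa_r$, set

$$u_i(a_i,\kappa_i)=1,\qquad u_{\xi ii'}(a_i,a_{i'},v^\xi)=1,$$

and set all other variables to zero. This point lies in $P$. Its image has $z_j=1$ if $F_{a_ij}=\kappa_i$ for all $i$, and $z_j\le-1$ otherwise.

For each $j$, the first case occurs for exactly one of the $q^r$ choices of colours. Summing (3) over all choices gives

$$e^T\delta^-+(q^r-1)\,e^T\delta^+\le q^r.$$

Thus $\varphi_4(\delta)\le q^r/k$ for every admissible $\delta$.

*Proof of (b).* We show that $(e/t,0)$ satisfies (3). This is clear at the points $\pm e_j$. On the image of $P$ we have $z_j\le1$ for all $j$. It remains to prove that the image of a vertex $w$ of $P$ has at most $t$ positive coordinates.

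Suppose that $t+1$ coordinates are positive. For each of them the double sum in (7) is less than $1/\Delta$, so it is zero. Define

$$S_i:=\{a\mid u_i(a,\kappa)>0\text{ for some }\kappa\}.$$

Every row of $F$ indexed by $S_i$ is constant on these $t+1$ columns. Since $F$ is an $(L,t)$-table, $|S_i|<L$ for all $i$.

Two distinct polynomials $\pi_a$ agree at fewer than $r$ points, and

$$r\binom L2(r-1)<|\Xi|.$$

Hence there is $\xi\in\Xi$ for which $a\mapsto\pi_a(\xi)$ is injective on every $S_i$. Fix this $\xi$, and let $T_i$ be the image of $S_i$.

The nonnegative real polynomial $\prod_{b\in S_i}(a-b)^2$ has degree at most $2L$ and integral zero under $u_i$. By (5), it also has integral zero under $u_{\xi ii'}$. The same reasoning applies to $i'$. So every point $(a,a',v)$ in the support of $u_{\xi ii'}$ satisfies

$$a\in S_i,\qquad a'\in S_{i'},\qquad v_i\in T_i,\qquad v_{i'}\in T_{i'}. \tag{8}$$

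For each $l\in[r]$, the polynomial $\prod_{b\in T_l}(v_l-b)^2$ therefore has integral zero under any group $u_{\xi ii'}$ with $l\in\{i,i'\}$. By (6), it has integral zero under every group $u_{\xi ii'}$. Thus all these groups are supported on points with $v\in T_1\times\dots\times T_r$.

Choose a vector $v^*$ that occurs in the support of $u_{\xi12}$. The polynomial

$$\psi(v):=\prod_{l=1}^r\ \prod_{b\in T_l\setminus\{v_l^*\}}(v_l-b)^2$$

has degree at most $2L$ in each variable. It is positive at $v^*$ and vanishes on the rest of $T_1\times\dots\times T_r$. Its integral under $u_{\xi12}$ is positive. By (6), the same vector $v^*$ must occur in the support of every group $u_{\xi ii'}$.

Let $a_l$ be the unique vertex of $S_l$ with $\pi_{a_l}(\xi)=v_l^*$. By (8), the support point of $u_{\xi ii'}$ that contains $v^*$ is $(a_i,a_{i'},v^*)$. Hence $a_i$ and $a_{i'}$ are adjacent for all $i<i'$. This is a clique on $r$ vertices, a contradiction. $\square$

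The two cases differ by the factor $k/(tq^r)$. We now need tables with many columns, few colours and small $t$.

### 3.4 Bounded degeneracy

We use the norm graphs of Kollár, Rónyai & Szabó.

**Lemma 2** ([22]). *Let $\mathrm N$ be the norm from $\mathbb F_{q^s}$ to $\mathbb F_q$. For distinct $a_1,\dots,a_s\in\mathbb F_{q^s}$ and arbitrary $\kappa_1,\dots,\kappa_s\in\mathbb F_q$, the system*

$$\mathrm N(x+a_l)=\kappa_l,\qquad l=1,\dots,s,$$

*has at most $s!$ solutions $x\in\mathbb F_{q^s}$.*

**Theorem 3.** *Let $\varepsilon\in(0,1)$ and $i\in\{1,\dots,4\}$. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm approximates $\varphi_i^*$ within $n^{1-\varepsilon}$ in time $f(\sigma)$ times a polynomial in the input size, for any computable $f$.*

*Proof.* Deciding whether a graph has a clique on $r$ vertices is W[1]-hard with parameter $r$ [11]. Put

$$s:=\max(6,\lceil2r/\varepsilon\rceil).$$

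We may assume that $\nu$ exceeds any prescribed computable function of $r$, since smaller instances can be solved by exhaustive search.

Choose a prime $q$ with $\nu^{5/s}\le q\le4\nu^{5/s}$. Put $k:=q^s$, so that $\nu^5\le k\le4^s\nu^5$. Identify the columns with $\mathbb F_{q^s}$ and the vertices with distinct elements of this field. Set

$$F_{aj}:=\mathrm N(j+a).$$

The field and the matrix can be constructed in time $f(r)\nu^{O(1)}$. By Lemma 2, $F$ is an $(s,s!)$-table.

For large $\nu$, Proposition 1 applies. It gives $n\le4k$ and $\sigma\le2r^4s^2(2s+1)^r$, so the degeneracy is bounded in terms of $r$ alone. The gap satisfies

$$\frac{k}{s!\,q^r}=\frac{k^{1-r/s}}{s!}\ge\frac{k^{1-\varepsilon/2}}{s!}>n^{1-\varepsilon}.$$

The assumed algorithm would therefore decide the clique problem in time $f(r)\nu^{O(1)}$. $\square$

### 3.5 The sharp threshold

To reach $n/\log n$, the number of colours must be independent of $\nu$, and $t$ must be logarithmic. We combine a condenser with character sums, following an idea from the construction of two-source extractors [25].

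**Lemma 3** ([2, 25]; see also [29]). *For every $\gamma\in(0,1)$ there are constants $D$ and $\beta>0$, and polynomial-time computable maps*

$$\Gamma_1,\dots,\Gamma_D:\{0,1\}^\ell\to\{0,1\}^{\ell'},\qquad\ell'\ge\beta\ell,$$

*with the following property for all large $\ell$. If $X$ has min-entropy at least $\gamma\ell$, then $(\Gamma_1(X),\dots,\Gamma_D(X))$ is within statistical distance $1/2$ of a convex combination of distributions, each of which has a component of min-entropy at least $0.9\ell'$.*

Apply this to the uniform distribution on a set $S$. The event that the $l$-th component lies in $\Gamma_l(S)$ for all $l$ has probability one. So it has probability at least $1/2$ under one of the distributions in the convex combination. Consequently,

$$|S|\ge2^{\gamma\ell}\quad\Longrightarrow\quad\max_l|\Gamma_l(S)|\ge2^{0.9\ell'-1}. \tag{9}$$

**Lemma 4.** *Fix $r\ge2$. For all large $\nu$, there is an $(L,t)$-table with*

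$$k=\nu^5,\qquad L=\lfloor\nu^{1/(2r)}\rfloor,\qquad t\le\log\nu+2,$$

*whose number of colours depends only on $r$. It can be constructed in time $O_r(\nu^{c_0})$, where $c_0$ is an absolute constant.*

*Proof.* Put $\ell:=\lceil\log\nu\rceil$ and regard the vertices as strings in $\{0,1\}^\ell$. Take the maps of Lemma 3 for $\gamma:=1/(4r)$. Applying (9) to a set of size $\lceil2^{\gamma\ell}\rceil$ shows that $\ell'\le\ell$ for large $\ell$.

Choose a prime $p$ between $2^{\ell'}$ and $2^{\ell'+1}$, and embed $\{0,1\}^{\ell'}$ in $\mathbb F_p$. Let $d\ge2$ be the least integer with $p^d\ge2dk$. Since $p\ge\nu^\beta$, the number $d$ is bounded in terms of $r$. Moreover, $p^d=O_r(\nu^6)$.

There are at least $p^d/(2d)\ge k$ monic irreducible polynomials of degree $d$ over $\mathbb F_p$. Find $k$ of them, $g_1,\dots,g_k$, by enumeration. None has a root in $\mathbb F_p$. With $\chi$ the quadratic character, define

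$$F_{aj}:=\big(\chi(g_j(\Gamma_1(a))),\dots,\chi(g_j(\Gamma_D(a)))\big)\in\{\pm1\}^D .$$

There are $q=2^D$ colours. Put $t:=\lceil\log p\rceil\le\log\nu+2$.

Suppose that the rows indexed by $S$ are constant on distinct columns $j_0,\dots,j_t$. Then each set $\Gamma_l(S)$ is contained in

$$R:=\{x\in\mathbb F_p\mid\chi(g_{j_0}(x))=\dots=\chi(g_{j_t}(x))\}.$$

The size of this set is

$$|R|=2^{-t}\sum_{x\in\mathbb F_p}\ \prod_{s=1}^t\big(1+\chi(g_{j_0}(x)g_{j_s}(x))\big).$$

Expand the product. After square factors are removed, every nonconstant term is $\chi$ applied to a nonconstant squarefree polynomial of degree at most $(t+1)d$. By Weil's bound [23, Theorem 5.41], its sum over $x$ has absolute value at most $(t+1)d\sqrt p$. Hence, for large $\nu$,

$$|R|\le1+(t+1)d\sqrt p<2^{0.9\ell'-1}.$$

Now (9) gives $|S|<2^{\gamma\ell}\le(2\nu)^{1/(4r)}\le L$. $\square$

**Theorem 4.** *Let $i\in\{1,\dots,4\}$. Under ETH, no polynomial-time algorithm approximates $\varphi_i^*$ within a factor $\rho(n)=o(n/\log n)$.*

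*Proof.* ETH implies that for every $c$ there is an $r$ such that cliques on $r$ vertices cannot be detected in time $O(\nu^c)$; compare [9]. Indeed, under ETH, 3-SAT with $M$ clauses requires time $2^{\Omega(M)}$ [19]. Split the clauses into $r$ groups and take the satisfying assignments of the groups as vertices. Join compatible assignments of different groups. This gives an equivalent clique instance with $\nu\le r8^{\lceil M/r\rceil}$.

Suppose the approximation algorithm exists, and fix any $r$. Apply Proposition 1 to the table of Lemma 4. For large $\nu$ we have $k\le n\le4k$. The gap is therefore

$$\frac{k}{tq^r}\ge c_r\frac n{\log n},$$

where $c_r>0$ depends only on $r$. This exceeds $\rho(n)$ for all large $\nu$.

The algorithm thus returns a number greater than $q^r/k$ iff the graph has no clique on $r$ vertices. The total running time is $O_r(\nu^c)$, with $c$ independent of $r$. This contradicts ETH. $\square$

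Theorems 1 and 4 together show that, under ETH, the threshold is $\Theta(n/\log n)$ for all four measures.

### 3.6 Maximal extensions of Wendell's box

Call an admissible box a *maximal extension* if it contains Wendell's box and is not properly contained in another admissible box. The optimal individual tolerances of [18], computed from the extremal directions, form such a box. Individual tolerances of this kind are much harder to approximate than the measures $\varphi_i^*$.

**Theorem 5.** *Fix a positive integer $c$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns numbers that agree, each within a factor $2^{n^c}$, with the tolerances of some maximal extension.*

*Proof.* Take a 3-CNF formula in $k$ variables, with three distinct variables in each clause. Let $Y$ consist of all $y\in[-1,1]^k$ for which the literal values $\pm y_j$ of every clause sum to at least $-1$.

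If the formula is satisfiable, then $\max_{y\in Y}\|y\|_1=k$. If it is not, round any $y\in Y$ by signs. Some clause is violated, so its three literal values are nonpositive. Their absolute values then sum to at most $1$, and $\|y\|_1\le k-2$.

Let $K\subseteq\mathbb R^{k+1}$ be the convex hull of

$$\{(y/k,\eta)\mid y\in Y\},\qquad\pm e_1,\dots,\pm e_k,\qquad-e_{k+1}.$$

The number $n$ of variables in (2) does not depend on $\eta$. We may therefore put $\eta:=2^{-2n^c}/k$, which has polynomial encoding length.

Suppose the formula is satisfiable. Then $\delta^*=1/(1+\eta)$, and Wendell's box makes (3) tight at a point whose last coordinate is $\eta>0$. Every admissible box containing it has $\delta^-_{k+1}=\delta^*<1$.

Suppose the formula is unsatisfiable. Every admissible box has $\delta_j^\pm\le1$ for $j\le k$. Hence $\delta^-_{k+1}$ can be raised to $2/(k\eta)$ without violating (3). Every maximal extension therefore has $\delta^-_{k+1}\ge2\cdot2^{2n^c}$.

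An approximation of $\delta^-_{k+1}$ within $2^{n^c}$ separates the two cases. $\square$

## 4 Other invariancies

**Remark 1 (percentage tolerances).** Add $e^T(x-Zw)$ to the objective of (2). This term is constant on the feasible set, so the critical region does not change. All coefficients indexed by $J$ now equal one. Theorems 2–5 therefore hold for percentage tolerances as well.

**Remark 2 (optimal partition).** The optimal partition of (2) is preserved iff $(e,0)$ remains the unique optimal solution, that is, iff $g^Tz>-1$ for all $z\in K$. This region lies in $\mathcal C$ and contains $\theta\,\mathcal C$ for every $\theta\in[0,1)$. The suprema $\varphi_i^*$ are unchanged, so Theorems 2–4 hold for optimal partition invariancy.

**Remark 3 (right-hand side).** Delete redundant rows of $C$. By duality, a vector $\beta$ lies in the critical region $\mathcal C$ of (2) iff the system

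$$g^+-g^-=\beta,\qquad C^T(y^+-y^-)-Z^T(g^+-g^-)+s=h,\qquad g^\pm,y^\pm,s\ge0$$

is solvable. Regard it as a linear program with zero objective, in which the right-hand side $\beta$ is perturbed around $0$. It has between $n$ and $3n$ variables.

The defining property of a description gives, by a theorem of the alternative, a vector $y$ with $C^Ty<h$. Thus the system has a strictly positive solution at $\beta=0$. By convexity, it has one at every $\beta\in\theta\,\mathcal C$ with $0\le\theta<1$. Outside $\mathcal C$ it has no solution.

The optimal partition of this program is preserved exactly when a strictly positive solution exists. Hence the lower bounds of Theorems 2 and 4, under the same assumptions, also hold for right-hand side tolerances that preserve the optimal partition.
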